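# Approximating multi-branch split cuts by aggregated relaxations takes almost $2^t$ rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dash, Dey and Günlük showed that cross and crooked cross cuts can be derived from three aggregated rows of a mixed-integer program. A $t$-branch split cut can be derived from $2^t$ rows. We ask how many rows can be saved if only a fraction $\rho$ of its strength has to be retained. Strength is measured by the reduction in the maximum violation of the cut, and all cuts from all $k$-row aggregations may be added in a single round. For fixed $0<\rho<1/2$, we prove that the number of rows needed in the worst case is
$$2^t-2^{H(p)t+O(\sqrt t)},\qquad p=\frac{1-2\rho}{2-2\rho},$$
where $H$ is the binary entropy function. We also consider arbitrary rational mixed-integer programs with $n$ integer variables. For fixed $0<\rho<1/5$, closing a fraction $\rho$ of a finite integrality gap takes $2^n-2^{\delta n}$ rows in the worst case, where $\delta$ stays bounded away from $0$ and $1$ as $n$ grows.

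## 1 Introduction

A standard way to generate cutting planes for a mixed-integer program (MIP) is to replace its equations by a few linear combinations and to study the resulting relaxation. By results of Nemhauser and Wolsey [18], one combination is enough for a split cut. Li and Richard [14] introduced *$t$-branch split cuts*, which use $t$ split disjunctions at once. Dash, Dey and Günlük [9] studied the case $t=2$, the *cross cuts*, together with the asymmetric *crooked cross cuts*. They proved that, apart from degenerate cases and up to adding equations of the MIP, each such cut comes from three aggregated rows. Dash, Günlük and Molinaro [10] later showed that two rows do not always suffice.

These results concern exact derivations. One may hope that far fewer rows recover a good part of a cut. This happens for packing and covering problems, where Bodur, Del Pia, Dey, Molinaro and Pokutta [7] compared aggregation closures up to multiplicative factors. Louveaux, Poirrier and Salvagnin [15] measured the strength of multi-row relaxations computationally. The closest work on approximation is by Averkov, Basu and Paat [2]. They consider corner polyhedra with $n$ integer variables and count the facets of lattice-free sets. They show that $2^{n-1}+1$ facets give an approximation factor polynomial in $n$, whereas $2^{n-1}$ facets give no finite factor. Those corner polyhedra have only $n$ rows, so this does not say how many rows a general MIP needs.

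In the first part of this paper we determine the asymptotic trade-off between rows and strength for $t$-branch split cuts. For fixed $0<\rho<1/2$, retaining a fraction $\rho$ of every such cut takes $2^t-2^{H(p)t+O(\sqrt t)}$ rows, where $p=(1-2\rho)/(2-2\rho)$. For example, retaining a quarter takes about $2^t-1.89^t$ rows. Even retaining one percent takes all but an exponentially small proportion of $2^t$ rows. The lower bound allows every inequality valid for the mixed-integer hull of any aggregation. It therefore applies to the $k$D lattice-free cuts of [9] and to all their liftings. We also show that $2^t-2^{t-c}$ rows, for $1\le c\le t/4$, may retain only a fraction $O(\sqrt{c/t})$.

In the second part we turn to arbitrary rational MIPs with $n$ integer variables. The lower bounds carry over. We prove that exponentially many rows can still be saved when $\rho<1/5$. We also prove that the fraction $\sqrt{c/n}$ is correct up to polylogarithmic factors when $20\log_2 n\le c\le n/4$.

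Section 2 contains definitions and known facts. Section 3 treats $t$-branch split cuts, and Section 4 treats general valid inequalities. Section 5 lists the questions that remain open.

## 2 Preliminaries

Throughout, $A,G,b$ are rational and
$$P=\{(x,y)\in\mathbb Z^{n_1}\times\mathbb R^{n_2} : Ax+Gy=b,\ y\ge0\}.$$
Its continuous relaxation is $P^{LP}$. Linear forms are written as row vectors. Two integer points are *congruent* if they agree modulo 2. We put $H(p)=-p\log_2p-(1-p)\log_2(1-p)$.

### 2.1 Aggregated relaxations

For a real matrix $\Lambda$ with $k$ rows, let
$$P_k(\Lambda)=\{(x,y)\in\mathbb Z^{n_1}\times\mathbb R^{n_2}:\Lambda Ax+\Lambda Gy=\Lambda b,\ y\ge0\}.$$
The *$k$-row closure* of $P$ is
$$\mathcal R_k(P)=P^{LP}\cap\bigcap_\Lambda\overline{\operatorname{conv}}\,P_k(\Lambda).$$

We write a valid inequality for $P$ as $h\le0$, where $h$ is a rational affine function of $(x,y)$. We only measure the strength of inequalities whose maximum violation over $P^{LP}$ is positive and finite, and we scale them so that
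$$\max\{h(x,y):(x,y)\in P^{LP}\}=1.$$
We say that $k$ rows *retain a fraction $\rho$* of the inequality if $h\le1-\rho$ on $\mathcal R_k(P)$. If $h\le 0$ bounds an objective function by its optimal value over $P$, this means that $\mathcal R_k(P)$ closes at least a fraction $\rho$ of the integrality gap.

We use two consequences of linear programming duality.

**Lemma 2.1.** *Let $g_1,\dots,g_k$ be affine functions that are nonnegative on $P^{LP}\neq\emptyset$. Every linear inequality valid for $\{(x,y):x\in\mathbb Z^{n_1},\ g_1\ge0,\dots,g_k\ge0\}$ is valid for $\mathcal R_k(P)$.*

*Proof.* By Farkas' lemma, $g_i=\lambda_i(Ax+Gy-b)+\tau_iy+\beta_i$ with $\tau_i\ge0$ and $\beta_i\ge0$. If $\Lambda$ has rows $\lambda_1,\dots,\lambda_k$, then every $g_i$ is nonnegative on $P_k(\Lambda)$. ∎

**Lemma 2.2.** *Let $h,\ell_1,\dots,\ell_r$ be affine, with $h$ bounded above on $P^{LP}\ne\emptyset$. Suppose that $h\le0$ on the possibly empty set $P^{LP}\cap\{\ell_1\le0,\dots,\ell_r\le0\}$. Then $h\le\sum_j\alpha_j\ell_j$ on $P^{LP}$ for some $\alpha\ge0$, which can be taken rational if the data are rational.*

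*Proof.* Consider maximizing $h$ over this set. The dual program is feasible because $h$ is bounded above on $P^{LP}$. It is either unbounded or has optimal value at most zero. In both cases it has a solution of value at most zero, and this solution supplies $\alpha$. ∎

### 2.2 Multi-branch split cuts

Let $q_j(x)=\pi_jx-\gamma_j$ for $j=1,\dots,t$, with $\pi_j$ and $\gamma_j$ integral. The associated $t$-branch split disjunction has one *atom* for each $z\in\{0,1\}^t$. This atom requires $q_j(x)\le0$ when $z_j=0$ and $q_j(x)\ge1$ when $z_j=1$. A *$t$-branch split cut* is an inequality valid for the intersection of $P^{LP}$ with every atom.

If $h\le0$ is such a cut, Lemma 2.2 gives rational $\alpha^z\ge0$ such that $h\le s_z(q(x))$ on $P^{LP}$, where
$$s_z(q)=\sum_{j:z_j=0}\alpha^z_jq_j+\sum_{j:z_j=1}\alpha^z_j(1-q_j).\tag{1}$$
At every integer point some $s_z$ is nonpositive. By Lemma 2.1, $2^t$ rows therefore retain the whole cut.

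### 2.3 Lattice-free sets

A closed convex set with nonempty interior is *lattice-free* if its interior contains no lattice point. A set $C\subseteq\mathbb R^n$ *covers* if $C+\mathbb Z^n=\mathbb R^n$. This property is preserved by translations and by $C\mapsto-C$. We use the following classical facts.

* **(F1)** [5, 16] Every lattice-free set in $\mathbb R^n$ lies in a set $\{x:\Phi x\in B\}$, where $1\le r\le n$, the matrix $\Phi$ maps $\mathbb Z^n$ onto $\mathbb Z^r$, and $B\subseteq\mathbb R^r$ is a lattice-free polytope.
* **(F2)** (Flatness, see [4].) A convex body that is lattice-free with respect to an $r$-dimensional lattice has width at most $r^{5/2}$ along some nonzero vector of the dual lattice.
* **(F3)** (John, see [4].) For every convex body $K\subseteq\mathbb R^r$ there are a point $o$ and an ellipsoid $E=-E$ with $E\subseteq K-o\subseteq rE$.

## 3 Rows needed for multi-branch split cuts

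Let $k_{\rm br}(t,\rho)$ be the least $k$ such that $k$ rows retain a fraction $\rho$ of every $t$-branch split cut of every set $P$. In this section we prove the following result.

**Theorem 3.1.** *Fix $0<\rho<1/2$ and let $p=(1-2\rho)/(2-2\rho)$. As $t\to\infty$,*
$$2^{H(p)t-O(\log t)}\ \le\ 2^t-k_{\rm br}(t,\rho)\ \le\ 2^{H(p)t+O(\sqrt t)}.$$

Sections 3.1 and 3.2 construct a set that needs this many rows. Sections 3.3 and 3.4 show that no set needs more.

### 3.1 An integral substitute for the cross-polytope

Here and in Section 3.2 we use the coordinates $\xi=2x-\mathbf 1$. Integer points become vectors with odd entries, and $\{0,1\}^t$ becomes $\Sigma=\{-1,1\}^t$.

The cross-polytope $\{\|\xi\|_1\le t\}$ is lattice-free and has a separate facet through each point of $\Sigma$. Its vertices, however, are not odd vectors. We need a polytope of similar shape whose vertices are odd.

Given signs $a_{ji}\in\{-1,1\}$ for $j\ne i$, put $a_{ii}=-\sum_{j\ne i}a_{ji}$ and $a_j=(a_{j1},\dots,a_{jt})^T$. Then $\sum_ja_j=0$. Define
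$$T=\operatorname{conv}\{a_j\pm te_j: j=1,\dots,t\}.$$
These $2t$ points are odd because $a_{jj}\equiv t-1\pmod 2$. Also $\Sigma\subseteq T$, since $\sigma=\frac1t\sum_j(a_j+t\sigma_je_j)$ for $\sigma\in\Sigma$.

If all the signs are $-1$, then $T$ is the simplex $\operatorname{conv}\{0,te_1,\dots,te_t\}$ in the $x$ coordinates. That simplex underlies the examples of Cook, Kannan and Schrijver [8] and of Li and Richard [14]. We choose the signs at random instead.

**Lemma 3.2.** *For all large $t$ there are signs with the following properties.*

1. *$\sum_j|va_j|\le4t^{3/2}$ whenever $\|v\|_\infty\le1$.*
2. *$|a_{jj}|\le t/2$ for all $j$.*
3. *There is no index set $J$ with $2\le|J|\le t-1$ such that the vectors $a_j$, $j\in J$, agree in all coordinates outside $J$.*

*Proof.* Take the signs independent and uniform. By convexity, it suffices to check property 1 for $v\in\Sigma$. For $u,v\in\Sigma$,
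$$\sum_ju_j\,va_j=\sum_{j\ne i}a_{ji}v_i(u_j-u_i).$$
This sum has fewer than $t^2$ independent terms, each of mean zero and absolute value at most 2. By Hoeffding's inequality it exceeds $4t^{3/2}$ with probability at most $e^{-2t}$. Hence property 1 fails with probability at most $4^te^{-2t}$. Similarly, property 2 fails with probability at most $2te^{-t/8}$.

Property 3 fails with probability at most $\sum_{r=2}^{t-1}\binom tr2^{-(r-1)(t-r)}$. With $m=\min\{r-1,t-r\}\ge1$, the term of index $r$ is at most $(t^22^{-(t-1)/2})^m$. All three failure probabilities thus tend to zero. ∎

Fix such signs. Call $\sigma\in\Sigma$ *exceptional* if, for some $j$, it agrees with $a_j$ outside coordinate $j$. There are at most $2t$ exceptional vectors.

**Lemma 3.3.** *The polytope $T$ has the following properties.*

1. *For each $\sigma\in\Sigma$ there is a rational probability vector $\alpha^\sigma$ such that $f_\sigma(\xi)=1-\sum_i\alpha_i^\sigma\sigma_i\xi_i$ is nonnegative on $T$. If $\tau\in\Sigma$ is not exceptional, then $f_\sigma(\tau)>0$ for all $\sigma\ne\tau$.*
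2. *If $\|u\|_\infty\le1$ and $\theta\ge\|u\|_1/t+16/\sqrt t$, then $u\in\theta T$.*

*Proof.* For part 1, consider the continuous-time Markov chain on $\{1,\dots,t\}$ whose rate from $i$ to $j$ is $r_{ij}=1-\sigma_ia_{ji}\in\{0,2\}$. Let $\alpha=\alpha^\sigma$ be a rational stationary distribution. Since $\sigma_ja_{jj}+t-1=\sum_{l\ne j}r_{jl}$, we have
$$f_\sigma(a_j+t\sigma_je_j)=\sum_{i\ne j}\alpha_ir_{ij}-\alpha_j\sum_{l\ne j}r_{jl}=0.$$
Consequently $f_\sigma(a_j-t\sigma_je_j)=2t\alpha_j\ge0$, and $f_\sigma\ge0$ on $T$.

Let $J=\{j:\alpha_j=0\}$. The balance equations give $r_{ij}=0$, that is, $a_{ji}=\sigma_i$, for all $j\in J$ and $i\notin J$. Property 3 of Lemma 3.2 then gives $|J|\le1$. If $f_\sigma(\tau)=0$ for some $\tau\in\Sigma\setminus\{\sigma\}$, then $\tau$ agrees with $\sigma$ outside $J$. So $J=\{j\}$ for some $j$, and $\tau$ is exceptional.

For part 2, take $v$ with $\|v\|_\infty=1$ and let $g=\max_{\xi\in T}v\xi$. Then $g\ge\|v\|_1$, and
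$$t|v_j|\le g+|va_j|\quad\text{for all }j.$$
An index with $|v_j|=1$ gives $t\le g+\|v\|_1+t/2$, so $g\ge t/4$. Therefore
$$vu\le\frac1t\sum_j|u_j|\,(g+|va_j|)\le\frac{\|u\|_1}{t}\,g+4\sqrt t\le\theta g.$$
As $v$ was arbitrary, $u\in\theta T$. ∎

### 3.2 A cut that few rows cannot approximate

Choose a rational $0<\varepsilon\le1$ such that $3\varepsilon\le f_\sigma(\tau)$ whenever $\tau\in\Sigma$ is not exceptional and $\sigma\ne\tau$. Let $P^*$ have integer variables $x\in\mathbb Z^t$, nonnegative continuous variables $h$, $y_0$ and $y=(y_\sigma)_{\sigma\in\Sigma}$, and the equations
$$h+y_0=1,\qquad \varepsilon h+y_\sigma=f_\sigma(2x-\mathbf 1)\quad(\sigma\in\Sigma).\tag{2}$$
A solution of (2) is determined by $\xi$ and $h$, and we denote it by $[\xi,h]$.

The point $[0,1]$ is feasible for the continuous relaxation, so the maximum of $h$ there is 1. On the other hand, $f_\sigma\le0$ on the orthant $\{\xi:\sigma_i\xi_i\ge1\text{ for all }i\}$. These orthants are the atoms of the disjunction formed by the splits $x_i\le0\vee x_i\ge1$. Hence $h\le0$ is a $t$-branch split cut for $P^*$.

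**Proposition 3.4.** *Let $t$ be large, $0<p\le1/2$, and $\theta=1-2p+16/\sqrt t$. If $k\le2^t-2t-2^{H(p)t}$, then $[0,1/(1+\theta)]\in\mathcal R_k(P^*)$.*

*Proof.* Fix a matrix $\Lambda$ with $k$ rows. Let $V\subseteq\mathbb R^\Sigma$ consist of the vectors that vanish in the exceptional coordinates and can be added to $y$ without affecting the $k$ aggregated equations. Then
$$\dim V\ge2^t-2t-k\ge2^{H(p)t}>1.$$

Write a basis of $V$ as the columns of a matrix. Choose a square submatrix of order $\dim V$ with the largest absolute determinant, and let $S\subseteq\Sigma$ index its rows. By Cramer's rule, $V$ has a basis $(u^\sigma)_{\sigma\in S}$ with
$$u^\sigma_\sigma=1,\qquad u^\sigma_\tau=0\ \ (\tau\in S\setminus\{\sigma\}),\qquad\|u^\sigma\|_\infty\le1.$$
In particular, no element of $S$ is exceptional.

Order $S$ cyclically and let $\sigma^+\ne\sigma$ be the successor of $\sigma$. For each $\sigma\in S$, modify $[\sigma,1]$ by adding $\varepsilon(u^\sigma-u^{\sigma^+})$ to $y$. The coordinate $y_\sigma$ changes from $-\varepsilon$ to $0$. Every other coordinate $y_\tau$ ends up at least $f_\tau(\sigma)-3\varepsilon\ge0$. The modified point therefore lies in $P^*_k(\Lambda)$.

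The modifications sum to zero. If $\bar\sigma$ is the average of $S$, it follows that
$$[\bar\sigma,1]\in\operatorname{conv}P^*_k(\Lambda).$$

Apply subadditivity of entropy to a uniform element of $S$, and then use concavity of $H$:
$$H(p)t\le\log_2|S|\le\sum_iH\Big(\frac{1-|\bar\sigma_i|}2\Big)\le t\,H\Big(\frac{1-\|\bar\sigma\|_1/t}2\Big).$$
Thus $\|\bar\sigma\|_1\le(1-2p)t$, and Lemma 3.3 gives $-\bar\sigma/\theta\in T$.

The vertices of $T$ are odd and satisfy all the inequalities $f_\sigma\ge0$. Hence $[-\bar\sigma/\theta,0]\in\operatorname{conv}P^*$, and
$$\Big[0,\frac1{1+\theta}\Big]=\frac1{1+\theta}[\bar\sigma,1]+\frac\theta{1+\theta}[-\bar\sigma/\theta,0]\in\operatorname{conv}P^*_k(\Lambda).$$
This point does not depend on $\Lambda$ and lies in the continuous relaxation. ∎

**Corollary 3.5.** *For large $t$ and every integer $1\le c\le t/4$, the fraction of $h\le0$ retained on $P^*$ by $2^t-2^{t-c}$ rows is at most $18\sqrt{c/t}$.*

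*Proof.* Take $1-2p=\sqrt{2(c+1)/t}$. The bound $H(p)\le1-(1-2p)^2/2$ gives $2^{H(p)t}\le2^{t-c-1}\le2^{t-c}-2t$. By Proposition 3.4, the retained fraction is at most $\theta/(1+\theta)\le18\sqrt{c/t}$. ∎

### 3.3 Saving rows with a hyperplane

A *certificate* in $\mathbb R^n$ for $h\le0$ consists of an affine map $q:\mathbb R^{n_1}\to\mathbb R^n$ with integer coefficients and finitely many rational affine functions $s_i$ on $\mathbb R^n$, such that:

* $h\le s_i(q(x))$ on $P^{LP}$ for every $i$;
* no point of $\mathbb Z^n$ satisfies all the inequalities $s_i>0$.

Its *body* is $K=\{z:s_i(z)\ge0\text{ for all }i\}$. Points of $P^{LP}$ with $h>0$ are mapped by $q$ to points where every $s_i$ is positive. Hence $K$ is full-dimensional and lattice-free. The functions (1) form a certificate whose body contains $[0,1]^t$.

The next lemma refines Bell's proof [6] of the theorem of Doignon, Bell and Scarf [11, 6, 20]. The refinement is part 3.

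**Lemma 3.6.** *Let $s$ and $s_i$, $i\in I$, be finitely many rational affine functions on $\mathbb R^n$. Suppose that the system $s<1$, $s_i>0$ $(i\in I)$ has no integer solution, and that $I$ is minimal with this property. Then there are rational $\beta_i\ge0$ and integer points $z_i$, $i\in I$, such that:*

1. *the system $s<1$, $s_i+\beta_i>0$ $(i\in I)$ has no integer solution;*
2. *the $z_i$ are pairwise incongruent and satisfy $s_l(z_i)+\beta_l\ge0$ for all $l\in I$;*
3. *no $z_i$ is congruent to an integer point $w$ with $s(w)=1$ and $s_l(w)\ge0$ for all $l\in I$.*

*Proof.* Let $N$ be a common denominator of all coefficients. Choose a componentwise maximal $\beta\in\frac1N\mathbb Z_+^I$ that satisfies part 1. It exists because, by minimality of $I$, each $i$ has an integer point satisfying all the other original inequalities, and this point bounds $\beta_i$.

By maximality, for each $i$ some integer point satisfies
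$$s<1,\qquad s_i+\beta_i=0,\qquad s_l+\beta_l>0\quad(l\ne i).$$
Among these points, let $z_i$ maximize $s$. The maximum is attained because $s$ takes values in $\frac1N\mathbb Z$ on integer points. If $z_i$ and $z_l$ were congruent for $i\ne l$, their midpoint would contradict part 1. This proves part 2.

Suppose that $z_i$ is congruent to a point $w$ as in part 3. Their midpoint $m$ is integral and satisfies
$$s(z_i)<s(m)<1,\qquad s_i(m)+\beta_i\ge0,\qquad s_l(m)+\beta_l>0\quad(l\ne i).$$
This contradicts either part 1 or the choice of $z_i$. ∎

**Proposition 3.7.** *Let $K\subseteq\mathbb R^n$ be the body of a certificate, and let $s$ be a rational affine function that is nonnegative on $K$. Suppose that $K\cap\{s=1\}$ contains $j$ pairwise incongruent integer points. If $k\ge2^n-j+2$, then every point of $\mathcal R_k(P)$ with $h>0$ satisfies $h\le s(q(x))$.*

*Proof.* By Farkas' lemma, $s\ge\sum_i\lambda_is_i$ on $\mathbb R^n$ for some $\lambda_i\ge0$. With $\lambda=\sum_i\lambda_i$, the inequality $\lambda h\le s(q(x))$ is valid for $P^{LP}$. This proves the claim if $\lambda\ge1$, so assume $\lambda<1$.

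Choose a minimal subfamily $I$ of the certificate such that $s<1$, $s_i>0$ $(i\in I)$ has no integer solution. By parts 2 and 3 of Lemma 3.6, $|I|\le2^n-j$. Thus
$$h\le1,\qquad\lambda h\le s(q(x)),\qquad h\le s_i(q(x))\quad(i\in I)$$
is a system of at most $k$ inequalities valid for $P^{LP}$.

Consider a solution of this system with $x$ integral. If $s(q(x))\ge1$, then $h\le s(q(x))$. Otherwise $s_i(q(x))\le0$ for some $i\in I$. In that case $h\le0$, and so $h\le\lambda h\le s(q(x))$. Lemma 2.1 completes the proof. ∎

### 3.4 Finding the hyperplane

To find many integer points on one hyperplane, we need a linear form that takes few values on the integer points of $K$. The flatness theorem provides one, but gives too little control over the location of the point to be cut off. The following version adds that control.

**Lemma 3.8.** *Let $n\ge2$, let $K\subseteq\mathbb R^n$ be a lattice-free polyhedron, let $C$ be a compact set that covers, and let $\bar q\in\mathbb R^n$. There is a nonzero integer vector $v$ that takes at most $10n^8$ values on $K\cap\mathbb Z^n$ and satisfies*
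$$\max_Kv-v\bar q\le\frac n{n-1}\max_Cv.$$

*Proof.* Let $\eta=1/n$. After translating $C$ by $(1-\eta)\bar q$, the required inequality becomes
$$(1-\eta)\max_Kv\le\max_Cv.$$
By (F1) we may assume that $K$ is bounded and lies in a space of dimension at most $n$. Indeed, a vector $v'$ that works for $B$ and $\Phi C$ gives the vector $v'\Phi$ for $K$ and $C$.

Take $o$ and $E$ from (F3). Put
$$g(u)=\max_{x\in K}u(x-o),\qquad w(u)=g(u)+g(-u).$$
Then $w$ is a norm and $w\le(n+1)g$. Since $C$ covers, there is an integer point $z\in C+\eta o$. It suffices to find an integer vector $v\ne0$ with
$$w(v)\le10n^{15/2}\qquad\text{and}\qquad v(z-o)\ge(1-\eta)g(v).\tag{3}$$
The first condition bounds the number of values. The second says that $(1-\eta)\max_Kv\le v(z-\eta o)$, and $z-\eta o\in C$.

Choose a longest sequence $\pi_1,\dots,\pi_r$ of linearly independent integer vectors such that each set $\pi_i+\operatorname{span}(\pi_1,\dots,\pi_{i-1})$ contains a vector $\tilde\pi_i$ with $w(\tilde\pi_i)\le2n^{9/2}$. Let $U$ be their span.

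Given $u\in U$, subtract integer multiples of $\pi_r,\dots,\pi_1$ in turn, as in Babai's rounding [3], so that the remainder has coefficients in $[-1/2,1/2]$ in the basis $(\tilde\pi_i)$. This gives an integer vector $v\in U$ with
$$w(u-v)\le M:=n^{11/2}.\tag{4}$$

We claim that $z-o$ lies outside the closed convex set
$$K'=(1-\eta/2)(K-o)+U^\perp.$$
Suppose not. Then $z+U^\perp$ contains a point $z'$ with $z'+\frac\eta2E\subseteq K$. If $U^\perp=\{0\}$, this puts $z$ in the interior of $K$, which is impossible.

Otherwise, $z'+\frac\eta2(E\cap U^\perp)$ is lattice-free within $z+U^\perp$. By (F2), some integer vector $\pi\notin U$ has width at most $2n^{7/2}$ on $E\cap U^\perp$. Its restriction to $U^\perp$ extends to a form $\tilde\pi\in\pi+U$ with the same width on $E$. Then $w(\tilde\pi)\le2n^{9/2}$, contradicting the choice of $r$. This proves the claim.

The origin is interior to $K'$, so $a=\tau(z-o)$ lies on the boundary of $K'$ for some $0<\tau<1$. A supporting hyperplane at $a$ gives a nonzero $u\in U$ with $ua=(1-\eta/2)g(u)$. Scale $u$ so that $g(u)=4M/\eta$, and take $v$ from (4). As $a\in(K-o)+U^\perp$, we have $|(u-v)a|\le M$. Also $g(v)\le g(u)+M$. Hence
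$$va\ge(1-\eta/2)g(u)-M=(1-\eta)g(u)+M\ge(1-\eta)g(v).$$
In particular $va>0$, so $v\ne0$ and $v(z-o)\ge va$. Finally,
$$w(v)\le(n+1)(4n+1)M\le10n^{15/2}.$$
This proves (3). ∎

**Proposition 3.9.** *Let $1\le r\le t-2$ and $k\ge2^t+2-\binom tr/(10t^9)$. For every $t$-branch split cut $h\le0$ of every set $P$,*
$$h\le\frac t{2(t-r-1)}\quad\text{on }\mathcal R_k(P).$$

*Proof.* Let $K\supseteq[0,1]^t$ be the body of the certificate (1). Take a point $(\bar x,\bar y)\in\mathcal R_k(P)$ with violation $\bar h>0$, and let $\bar q=q(\bar x)$.

Apply Lemma 3.8 with $C=[-1/2,1/2]^t$. The rational affine function $\phi(z)=\max_Kv-vz$ is nonnegative on $K$ and satisfies
$$\phi(\bar q)\le\frac t{2(t-1)}\|v\|_1.$$

Let $z^*$ maximize $v$ over $\{0,1\}^t$. For an $r$-element index set $F$, let $z^F$ be the vertex that agrees with $z^*$ exactly on $F$. Then
$$\phi(z^F)\ge v(z^*-z^F)=\sum_{i\notin F}|v_i|.$$
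Over the $t$ cyclic shifts of $F$, the right-hand side has average $(1-r/t)\|v\|_1$. Thus at least $\binom tr/t$ vertices have $\phi\ge(1-r/t)\|v\|_1$.

At least $\binom tr/(10t^9)$ of these vertices share a value $L$ of $\phi$, and they are pairwise incongruent. Proposition 3.7 with $s=\phi/L$ gives
$$\bar h\le\frac{\phi(\bar q)}L\le\frac{t^2}{2(t-1)(t-r)}\le\frac t{2(t-r-1)}.\qquad∎$$

*Proof of Theorem 3.1.* The definition of $p$ says that $1-\rho=1/(2-2p)$.

Proposition 3.9 with $r=\lfloor pt\rfloor-1$ gives $h\le1-\rho$. Since $\binom tr\ge2^{H(p)t-O(\log t)}$, the left inequality follows.

For the right inequality, apply Proposition 3.4 with $p'=p+9/\sqrt t$ in place of $p$. Then $\theta<1-2p$, so $1/(1+\theta)>1-\rho$. Hence
$$k_{\rm br}(t,\rho)>2^t-2t-2^{H(p')t},$$
and $H(p')t=H(p)t+O(\sqrt t)$. ∎

## 4 Rows needed for general mixed-integer sets

Let $k_{\rm all}(n,\rho)$ be the least $k$ such that $k$ rows retain a fraction $\rho$ of every valid inequality of every set $P$ with $n$ integer variables. The set $P^*$ has $t$ integer variables, so the lower bounds of Section 3 apply with $t=n$. We now complement them.

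**Theorem 4.1.** *The following hold for large $n$.*

1. *Fix $0<\rho<1/5$ and let $p=(1-2\rho)/(2-2\rho)$. Then*
$$n^{-O(1)}\Big(\frac{2-6\rho}{1-\rho}\Big)^n\ \le\ 2^n-k_{\rm all}(n,\rho)\ \le\ 2^{H(p)n+O(\sqrt n)}.$$
2. *Let $c$ be an integer with $20\log_2n\le c\le n/4$. The worst-case fraction retained by $2^n-2^{n-c}$ rows lies between $\Omega\big(\sqrt{c/n}\,/\log^{7/2}n\big)$ and $18\sqrt{c/n}$.*

The body of a general certificate need not contain a unit cube. We replace the cube by a region that lies deep inside a large set of incongruent integer points.

### 4.1 Depth regions of incongruent points

The first lemma uses the digit expansions familiar from self-affine tiles [13].

**Lemma 4.2.** *If a compact convex set $C\subseteq\mathbb R^n$ contains more than $2^{n-1}$ pairwise incongruent integer points, then $2C$ covers.*

*Proof.* Let $X$ be the set of these points. By the pigeonhole principle, $X+X\subseteq2C$ meets every class modulo 2. By induction on $r$, the sums $\sum_{i<r}2^iw_i$ with $w_i\in X+X$ meet every class modulo $2^r$. Hence
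$$2^{-r}\mathbb Z^n\subseteq(1-2^{-r})\,2C+\mathbb Z^n.$$
Now let $r\to\infty$ and use that $2C+\mathbb Z^n$ is closed. ∎

In the rest of this subsection, $Z$ is a set of more than $\frac34 2^n$ pairwise incongruent integer points, and $d$ is an integer with $1\le d\le2^n/(12n)$. The Tukey depth region of $Z$ at depth $d$ is
$$D=D_d(Z)=\bigcap_{F\subseteq Z,\ |F|=d-1}\operatorname{conv}(Z\setminus F).$$

**Lemma 4.3.** *The set $D$ is a full-dimensional polytope. For every affine function $\phi$, at least $d$ points of $Z$ satisfy $\phi\ge\max_D\phi$. An open halfspace disjoint from $D$ contains at most $nd$ points of $Z$.*

*Proof.* Any $n+1$ of the sets $Z\setminus F$ have a common point, so $D\ne\emptyset$ by Helly's theorem. The statement about $\phi$ follows by letting $F$ consist of $d-1$ points with the largest values of $\phi$.

If an open halfspace misses $D$, Helly's theorem shows that it misses the intersection of at most $n$ of the sets $\operatorname{conv}(Z\setminus F)$. Each point of $Z$ in the halfspace then belongs to one of these sets $F$.

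Finally, a hyperplane containing $D$ would contain at least $|Z|-2nd>2^{n-1}$ pairwise incongruent integer points, which is impossible. ∎

We bound the dilation of $D$ needed to cover in two ways. The first follows a volume argument used to approximate convex bodies by polytopes; see [17]. We need four more known results.

* **(F4)** (The Santaló point, see [21].) A convex body $D$ has an interior point $o$ such that the polar of $D-o$ has its centroid at the origin.
* **(F5)** [12] A closed halfspace containing the centroid of a convex body contains at least a fraction $1/e$ of its volume.
* **(F6)** [1] Let $N^{-1/2}\le\epsilon<1/4$. An $N\times N$ real matrix with unit diagonal and off-diagonal entries of absolute value at most $\epsilon$ has rank $\Omega\big(\epsilon^{-2}\log N/\log(1/\epsilon)\big)$.
* **(F7)** [19, Theorem 7] If $D\subseteq\mathbb R^n$ is a convex body and $L(D-D)$ covers, then $RD$ covers for some $R=O(L\log^3(2n))$.

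**Lemma 4.4.** *The following hold.*

1. *If $0<\theta<1$ and $d\le2^n(1-\theta)^n/(12n)$, then $\frac2\theta D$ covers.*
2. *If $n$ is large, $c$ is an integer with $20\log_2n\le c\le n/4$, and $d=20n^82^{n-c}$, then $RD$ covers for some $R=O(\sqrt{n/c}\,\log^{7/2}n)$ independent of $Z$.*

*Proof.* For part 1, take $o$ from (F4) and let $Q$ be the polar of $D-o$. Call $z\in Z$ *far* if $z-o\notin\frac1\theta(D-o)$. For a far point $z$, some $u_z\in Q$ has $u_z(z-o)>1/\theta$. Consider the set
$$\theta u_z+(1-\theta)\{u\in Q:u(z-o)\ge0\}\subseteq Q.$$
Each of its elements $u$ satisfies $u(z-o)>1$. By (F5), it has at least a fraction $(1-\theta)^n/e$ of the volume of $Q$.

By Lemma 4.3, each $u\in Q$ satisfies $u(z-o)>1$ for at most $nd$ points $z\in Z$. Averaging over $Q$ shows that there are at most $end(1-\theta)^{-n}<2^n/4$ far points. Lemma 4.2 therefore applies to $o+\frac1\theta(D-o)$.

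For part 2, fix $o\in D$ and let $L=C_0\sqrt{n\log n/c}$, where $C_0$ is a large absolute constant. Now call $z\in Z$ far if $z-o\notin L(D-D)$. For such a point there is a form $u_z$ of width 1 on $D$ with $u_z(z-o)>L$. By Lemma 4.3, we have $|u_z(z'-o)|\le1$ for all but at most $2nd$ points $z'\in Z$.

Suppose there are at least $2^n/4$ far points. Join two of them if this last inequality fails in either direction. The resulting graph has average degree at most $4nd$. By Turán's theorem it has an independent set of size
$$N\ge\frac{2^n}{4(4nd+1)}\ge\frac{2^c}{400n^9}\ge2^{c/2}.$$

Index a matrix by this independent set, with entries $u_z(z'-o)/u_z(z-o)$. It has rank at most $n$, unit diagonal, and off-diagonal entries of absolute value at most $1/L$. For large $n$ we have $4<L\le n\le\sqrt N$. So (F6) shows that its rank is $\Omega(C_0^2n)$, a contradiction when $C_0$ is large enough.

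Thus there are fewer than $2^n/4$ far points. By Lemma 4.2, $2L(D-D)$ covers, and (F7) finishes the proof. ∎

### 4.2 From depth regions to rows

**Proposition 4.5.** *Let $n\ge2$, $R>0$ and $1\le d\le2^n/(12n)$. Suppose that $R\,D_d(Z)$ covers for every set $Z$ as in Section 4.1. If $k\ge2^n+2-d/(10n^8)$, then $k$ rows retain a fraction*
$$\frac1{1+R'},\qquad R'=\frac{nR}{n-1},$$
*of every valid inequality of every set $P$ with $n$ integer variables.*

*Proof.* We first find a certificate with $q(x)=x$. The set
$$\{(x,\zeta):\zeta\le h(x,y)\text{ for some }y\text{ with }(x,y)\in P^{LP}\}$$
is a rational polyhedron. It has a description by inequalities $\zeta\le u_i(x)$ and $r_l(x)\ge0$, where the $u_i$ are rational affine functions and the $r_l$ are affine functions with integer coefficients.

The functions $u_i$ and $1+r_l$ all bound $h$ from above on $P^{LP}$. For an integer $x$, either some $1+r_l(x)\le0$, or $x$ extends to a point of $P$. In the second case, validity of $h\le0$ gives $u_i(x)\le0$ for some $i$. So these functions form a certificate.

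Pass to a minimal subfamily that is still a certificate. If it has at most $k$ members, Lemma 2.1 shows that $h\le0$ on $\mathcal R_k(P)$. Otherwise apply Lemma 3.6 with $s=0$. The shifted functions form a certificate whose body $K$ contains a set $Z$ of more than $k\ge\frac342^n$ pairwise incongruent integer points. Let $D=D_d(Z)$.

Take $(\bar x,\bar y)\in\mathcal R_k(P)$ with violation $\bar h>0$. Apply Lemma 3.8 with $\bar q=\bar x$ and $C=R(\bar x-D)$, and put $\phi(z)=\max_Kv-vz$. Since $\bar x$ is interior to $K$,
$$0<\phi(\bar x)\le R'\max_{z\in D}v(\bar x-z)=R'\big(\max_D\phi-\phi(\bar x)\big).$$

By Lemma 4.3, at least $d$ points of $Z$ have $\phi\ge(1+1/R')\phi(\bar x)$. At least $d/(10n^8)$ of them share a value $L$ of $\phi$. Proposition 3.7 with $s=\phi/L$ gives $\bar h\le R'/(1+R')$. ∎

*Proof of Theorem 4.1.* The right-hand bounds in both parts come from $P^*$, by the proof of Theorem 3.1 and by Corollary 3.5.

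For the left-hand bound in part 1, set
$$\theta=\frac{2\rho}{1-\rho}\cdot\frac n{n-1},\qquad d=\Big\lfloor\frac{2^n(1-\theta)^n}{12n}\Big\rfloor,\qquad R=\frac2\theta.$$
Then $1/(1+R')=\rho$. Since $\rho<1/5$, the number $(2-6\rho)/(1-\rho)$ exceeds 1, and
$$d=\Omega\Big(\frac1n\Big(\frac{2-6\rho}{1-\rho}\Big)^n\Big).$$
Apply part 1 of Lemma 4.4 and Proposition 4.5.

For part 2, take $d=20n^82^{n-c}$. For large $n$ we have $d\le2^n/(12n)$ and $2^n+2-d/(10n^8)\le2^n-2^{n-c}$. Apply part 2 of Lemma 4.4 and Proposition 4.5. ∎

## 5 Concluding remarks

The three-row theorem of [9] uses one row fewer than the number of atoms of the disjunction. Theorem 3.1 shows how much further this saving can go for $t$-branch split cuts when only a fixed fraction $\rho<1/2$ is required. The saving becomes exponential in $t$, but it remains an exponentially small proportion of the number of atoms.

For general valid inequalities we have not determined the exponent of the saving. For small $\rho$, Theorem 4.1 places the proportion of rows saved between $e^{-O(\rho n)}$ and $e^{-\Omega(\rho^2n)}$. We also do not know whether exponentially many rows can be saved in general when $1/5\le\rho<1/2$. Both questions would be settled if the formula of Theorem 3.1 held for $k_{\rm all}$.

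A further question concerns guarantees that may depend on $n$ in an arbitrary way. Theorem 4.1 shows that $(1-n^{-O(1)})2^n$ rows retain a positive fraction depending only on $n$. It would be interesting to know whether about $2^{n-1}$ rows already do so, in analogy with the facet threshold of [2].

## References

[1] N. Alon, Perturbed identity matrices have high rank: proof and applications, *Combinatorics, Probability and Computing* **18** (2009), 3–15.

[2] G. Averkov, A. Basu and J. Paat, Approximation of corner polyhedra with families of intersection cuts, *SIAM Journal on Optimization* **28** (2018), 904–929.

[3] L. Babai, On Lovász' lattice reduction and the nearest lattice point problem, *Combinatorica* **6** (1986), 1–13.

[4] A. Barvinok, *A Course in Convexity*, American Mathematical Society, 2002.

[5] A. Basu, M. Conforti, G. Cornuéjols and G. Zambelli, Maximal lattice-free convex sets in linear subspaces, *Mathematics of Operations Research* **35** (2010), 704–720.

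[6] D. E. Bell, A theorem concerning the integer lattice, *Studies in Applied Mathematics* **56** (1977), 187–188.

[7] M. Bodur, A. Del Pia, S. S. Dey, M. Molinaro and S. Pokutta, Aggregation-based cutting-planes for packing and covering integer programs, *Mathematical Programming* **171** (2018), 331–359.

[8] W. Cook, R. Kannan and A. Schrijver, Chvátal closures for mixed integer programming problems, *Mathematical Programming* **47** (1990), 155–174.

[9] S. Dash, S. S. Dey and O. Günlük, Two dimensional lattice-free cuts and asymmetric disjunctions for mixed-integer polyhedra, *Mathematical Programming* **135** (2012), 221–254.

[10] S. Dash, O. Günlük and M. Molinaro, On the relative strength of different generalizations of split cuts, *Discrete Optimization* **16** (2015), 36–50.

[11] J.-P. Doignon, Convexity in cristallographical lattices, *Journal of Geometry* **3** (1973), 71–85.

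[12] B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, *Pacific Journal of Mathematics* **10** (1960), 1257–1261.

[13] J. C. Lagarias and Y. Wang, Integral self-affine tiles in $\mathbb R^n$ I: standard and nonstandard digit sets, *Journal of the London Mathematical Society* **54** (1996), 161–179.

[14] Y. Li and J.-P. P. Richard, Cook, Kannan and Schrijver's example revisited, *Discrete Optimization* **5** (2008), 724–734.

[15] Q. Louveaux, L. Poirrier and D. Salvagnin, The strength of multi-row models, *Mathematical Programming Computation* **7** (2015), 113–148.

[16] L. Lovász, Geometry of numbers and integer programming, in *Mathematical Programming: Recent Developments and Applications*, Kluwer, 1989, 177–201.

[17] M. Naszódi, Approximating a convex body by a polytope using the epsilon-net theorem, *Discrete & Computational Geometry* **61** (2019), 686–693.

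[18] G. L. Nemhauser and L. A. Wolsey, A recursive procedure to generate all cuts for 0–1 mixed integer programs, *Mathematical Programming* **46** (1990), 379–390.

[19] V. Reis and T. Rothvoss, The subspace flatness conjecture and faster integer programming, *Proceedings of FOCS 2023*; arXiv:2303.14605.

[20] H. E. Scarf, An observation on the structure of production sets with indivisibilities, *Proceedings of the National Academy of Sciences* **74** (1977), 3637–3641.

[21] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, second edition, Cambridge University Press, 2014.
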